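# Gaussian-Mixture-Model Q-Functions Extrapolate Like Polynomials of Degree 2K−2: Sharp Bounds for Policy Iteration Without Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration with Gaussian-mixture-model Q-functions (GMM-QFs) fits each Q-function to data from a deterministic policy, and then evaluates it at actions which that policy did not take. This paper determines how much the fitting error can grow in the process. The main result is that a sum $f(x)=\sum_{k=1}^K\xi_ke^{a_kx+b_kx^2}$, with $a_k,b_k\ge0$ and arbitrary real weights, always admits a polynomial $P$ of degree at most $2K-2$ such that $P(0)=f(0)$ and $|P|\le|f|$ on $[0,\infty)$. The degree is optimal. Remez and Nikolskii inequalities follow for sums of $K$ Gaussians with unequal covariance matrices, in every dimension and with no bounds on weights or separation. Their constants are exact up to a factor independent of $K$, which tends to one for wide Gaussians. Consequently, the on-policy Bellman residual controls the values of all actions in the sup-norm, provided each action is used on some part of the state space. Examples show that the resulting amplification factor is essentially attained.

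## I. Introduction

In reinforcement learning (RL), policy iteration (PI) alternates between estimating the Q-function of the current policy and acting greedily on the estimate [3]. Continuous state spaces require an approximation model. Vu and Slavakis [1] proposed GMM-QFs, which are signed sums of $K$ Gaussians whose weights, means and covariance matrices are all learned by minimizing a Bellman residual (BR). A sparse online version appears in [2].

In [1, Algorithm 1], data are generated by the current deterministic policy $\mu$. The function $Q(\cdot,\mathbf a)$ is therefore fitted only where $\mu$ selects $\mathbf a$, whereas the greedy step uses it everywhere. The performance bounds of [1] are stated in the $L_2$ norm of the sampling law, which in this setting does not see the remaining values. This raises a question: *does a small on-policy BR control a GMM-QF at the actions that were not taken, and at what price in $K$?*

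Classical analyses avoid the issue by assuming bounded density ratios or an exploring behavior policy [4], [5]. Here the relevant density ratio is infinite, so any guarantee must come from the model itself. Guarantees of this kind are known for linear models in contextual bandits [6] and for polynomials in transfer learning [7].

The appropriate tool is a Remez inequality, which bounds a function on a domain by its size on a subset. For polynomials, the sharp forms are due to Remez [8, Sec. 5.1] and Brudnyi and Ganzburg [9]. Gaussians with a *common* covariance reduce on lines to exponential sums, which behave like polynomials of degree $K-1$ by the Turán–Nazarov inequality [10] and by comparison theorems for Descartes systems [8], [11]. Learned covariances destroy this reduction.

For unequal variances, Kalai, Moitra and Valiant [12] proved by heat flow that a sum of $K$ Gaussians has at most $2K-2$ sign changes. This count was recently used to settle the Ho–Nguyen conjecture on orders of cancellation [13], and Wronskians give zero counts for more general sums [14]. A zero count alone, however, does not bound growth. Closest to the present work is Darrow [15]. On the way to sharp approximation rates, he counts sign changes of a boundary heat flux by odd reflection, and thereby controls sums of narrow Gaussians away from their centers without weight or separation conditions. An exact comparison with polynomials appears to be new.

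The contributions are as follows.

**(C1)** A pointwise polynomial-minorant theorem is proved, with the optimal degree $2K-2$ (Theorem 1 and Proposition 2). Its key ingredient is a reflection principle weighted by a polynomial with negative zeros (Lemma 9).

**(C2)** The sharp polynomial Remez and Nikolskii inequalities on convex bodies are extended to GMM-QFs (Theorem 3).

**(C3)** Sup-norm guarantees are obtained for PI without exploration, from both the ensemble and the empirical BR (Theorems 5 and 6), together with a nearly matching lower bound (Proposition 7).

Section II fixes the setting, Section III presents the extrapolation inequalities, and Section IV applies them to PI. Section V gives worst-case examples and Section VI concludes. Proofs are collected in the appendices.

## II. Policy Iteration and On-Policy Bellman Residuals

### A. Notations

The state space $\mathfrak S\subset\mathbb R^D$ is compact and convex with nonempty interior, and $\operatorname{vol}$ is Lebesgue measure normalized by $\operatorname{vol}(\mathfrak S)=1$. The action space $\mathfrak A$ is finite, the one-step loss $g$ is bounded, and $\alpha\in[0,1)$ is the discount factor. All sets, functions and policies are Borel.

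The space of real univariate polynomials of degree at most $d$ is $\mathcal P_d$, and $T_d$ is the Chebyshev polynomial. Throughout, $d:=2K-2$.

### B. Bellman mappings and residuals

For a policy $\mu\colon\mathfrak S\to\mathfrak A$, let

$$(\mathcal T_\mu Q)(\mathbf s,\mathbf a):=g(\mathbf s,\mathbf a)+\alpha\,\mathbb E_{\mathbf s'\mid(\mathbf s,\mathbf a)}\{Q(\mathbf s',\mu(\mathbf s'))\}.$$

The mapping $\mathcal T$ is defined likewise, with $\min_{\mathbf a'}Q(\mathbf s',\mathbf a')$ inside the expectation. Both are monotone $\alpha$-contractions in the sup-norm, with fixed points $Q^\diamond_\mu$ and $Q^\diamond$. PI estimates $Q^\diamond_{\mu_n}$ by some $Q_n$ and selects $\mu_{n+1}(\mathbf s)\in\arg\min_{\mathbf a}Q_n(\mathbf s,\mathbf a)$.

If $\mathbf s$ has law $\nu$ and $\mathbf s'$ is its successor under $\mu$, the ensemble BR loss is

$$\mathcal L_\mu(Q):=\mathbb E\big\{[\,g(\mathbf s,\mu(\mathbf s))+\alpha Q(\mathbf s',\mu(\mathbf s'))-Q(\mathbf s,\mu(\mathbf s))\,]^2\big\}.$$

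The empirical loss $\hat{\mathcal L}_\mu(Q)$ averages the same square over the observed transitions.

## III. Extrapolation by GMM-QFs

### A. The class of GMM-QFs

Let $\mathscr G(\mathbf s\mid\mathbf m,\mathbf C):=\exp(-(\mathbf s-\mathbf m)^\intercal\mathbf C^{-1}(\mathbf s-\mathbf m))$, with $\mathbf C$ positive definite. For $\Lambda>0$, let $\mathcal Q_K^\Lambda$ consist of all sums

$$f=\sum_{k=1}^K\xi_k\mathscr G_k,\qquad \xi_k\in\mathbb R,\quad \mathscr G_k=\mathscr G(\cdot\mid\mathbf m_k,\mathbf C_k),\quad \max_{\mathfrak S}\mathscr G_k\le e^\Lambda\min_{\mathfrak S}\mathscr G_k .$$

Every sum of $K$ Gaussians lies in some $\mathcal Q_K^\Lambda$. A parameter such as $\Lambda$ is unavoidable, because one narrow Gaussian can hide in an unobserved region. It places no limit on cancellation: weights may be arbitrarily large and components arbitrarily close.

For a Q-function, $Q\in\mathcal Q_K^\Lambda$ means that $Q(\cdot,\mathbf a)\in\mathcal Q_K^\Lambda$ for every $\mathbf a$. This covers the action-dependent weights used in the tests of [1]. It also covers the joint state-action model of [1] when the embedding is affine and injective in $\mathbf s$.

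### B. Polynomial minorants

Let $\mathcal E_K$ be the class of functions $f(x)=\sum_{k=1}^K\xi_ke^{a_kx+b_kx^2}$ with $\xi_k\in\mathbb R$ and $a_k,b_k\ge0$.

**Theorem 1 (Polynomial minorant).** Let $f\in\mathcal E_K$.

**(i)** For any distinct $r_0,\dots,r_d>0$, with Lagrange basis polynomials $\ell_0,\dots,\ell_d\in\mathcal P_d$,

$$|f(0)|\le\sum_{j=0}^d|\ell_j(0)|\,|f(r_j)|. \tag{1}$$

**(ii)** There exists $P\in\mathcal P_d$ with $P(0)=f(0)$ and $|P(x)|\le|f(x)|$ for all $x\ge0$.

*Proof.* See Appendix A. ∎

**Proposition 2.** Every $P\in\mathcal P_d$ is a locally uniform limit of members of $\mathcal E_K$ whose exponents $a_k,b_k$ tend to zero. Moreover, for all $\mathbf v\in\mathbb R^D$ and $\Lambda>0$, the function $P(\mathbf v^\intercal\mathbf s)$ is a uniform limit on $\mathfrak S$ of members of $\mathcal Q_K^\Lambda$.

*Proof.* See Appendix B. ∎

These two results solve a whole family of extremal problems. For every finite measure $\sigma$ with compact support in $[0,\infty)$ and every $q\in(0,\infty]$, the best constant in $|f(0)|\le C\|f\|_{L_q(\sigma)}$ is *the same* for $\mathcal E_K$ as for $\mathcal P_{2K-2}$.

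### C. Remez and Nikolskii inequalities

**Theorem 3.** Let $f\in\mathcal Q_K^\Lambda$.

**(i)** If $E\subset\mathfrak S$ has $\operatorname{vol}(E)=\lambda>0$ and $\beta:=(1-\lambda)^{1/D}$, then

$$\|f\|_\infty\le e^{5\Lambda}\,T_{2K-2}\Big(\frac{1+\beta}{1-\beta}\Big)\sup_E|f|\le e^{5\Lambda}\Big(\frac{4D}{\lambda}\Big)^{2K-2}\sup_E|f|. \tag{2}$$

**(ii)** $\displaystyle\|f\|_\infty\le e^{5\Lambda}\binom{2K-2+D}{D}\|f\|_{L_2(\operatorname{vol})}$.

**(iii)** Let $\mathfrak S$ be the standard simplex. For all $K,D,\lambda,\Lambda$, the factor $e^{5\Lambda}$ cannot be replaced by a number below $e^{\beta\Lambda}$ in the first inequality of (2), nor by a number below $1$ in (ii).

*Proof.* See Appendix C. ∎

Although the model has $K(D+1)(D+2)/2$ parameters, the exponent in (2) does not depend on $D$. It is twice the exponent $K-1$ of the common-covariance case. In this sense, learning the covariances squares the cost of extrapolation.

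## IV. Policy Iteration Without Exploration

**Assumptions 4.** The policy $\mu$ and the state law $\nu$ satisfy the following.

**(i)** $\nu\le\rho\operatorname{vol}$ for some $\rho\ge1$.

**(ii)** $\nu\{\mathbf s\mid\mu(\mathbf s)=\mathbf a\}\ge p>0$ for every $\mathbf a\in\mathfrak A$.

**(iii)** $\|Q^\circ-Q^\diamond_\mu\|_\infty\le\eta$ for some $Q^\circ\in\mathcal Q_{K_0}^\Lambda$, with $K_0\ge1$.

Condition (i) bounds the density only from above, so large parts of $\mathfrak S$ may never be visited. Condition (ii) asks that each action be used somewhere. Without it, the weights attached to an unused action would not enter the loss at all. Define

$$\bar d:=2(K+K_0)-2,\qquad \Gamma:=e^{5\Lambda}\sqrt{\frac{2\bar d+1}{p}}\Big(\frac{4D\rho}{p}\Big)^{\bar d},\qquad \hat\Gamma:=\frac{2e^{5\Lambda}}{\sqrt p}\Big(\frac{8D\rho}{p}\Big)^{\bar d}.$$

**Theorem 5 (Ensemble loss).**

**(i)** Under Assumptions 4, if $\nu$ is stationary under $\mu$, then every $Q\in\mathcal Q_K^\Lambda$ satisfies

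$$\|Q-Q^\diamond_\mu\|_\infty\le\eta+\Gamma\Big(\eta+\frac{\sqrt{\mathcal L_\mu(Q)}}{1-\alpha}\Big), \tag{3}$$

where the norm is taken over all states and all actions.

**(ii)** Suppose that, for all sufficiently large $n$, part (i) applies to the PI iterates $(\mu_n,Q_n)$, with laws $\nu_n$ that may vary, and that the right side of (3) is at most $\Delta$. Then

$$\limsup_{n\to\infty}\|Q^\diamond_{\mu_n}-Q^\diamond\|_\infty\le\frac{2\alpha\Delta}{(1-\alpha)^2}.$$

*Proof.* See Appendix D. ∎

For deterministic dynamics, stationarity can be dropped and the empirical loss suffices. The required amount of data is polynomial in $K+K_0$ and $D$, although the weights are unbounded.

**Theorem 6 (Empirical loss).** Let Assumptions 4 hold and let the transitions be deterministic. Compute $\hat{\mathcal L}_\mu$ from $M$ episodes of $L$ steps under $\mu$, started at independent draws from $\nu$. There is an absolute constant $c_0$ such that, if $\varepsilon\in(0,1)$ and

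$$M\ge c_0\,p^{-2}\big[(K+K_0)^4D^8+\log(|\mathfrak A|/\varepsilon)\big],\qquad \alpha^L\le1/(2\hat\Gamma),$$

then with probability at least $1-\varepsilon$, simultaneously for all $Q\in\mathcal Q_K^\Lambda$,

$$\|Q-Q^\diamond_\mu\|_\infty\le2\eta+2\hat\Gamma\Big(\eta+\sqrt{L\hat{\mathcal L}_\mu(Q)/(1-\alpha^2)}\Big).$$

*Proof.* See Appendix D. ∎

## V. Worst-Case Examples

**Proposition 7.** Fix $D,K,K_0\ge1$, $\Lambda>0$, $\rho\ge1$, $p\in(0,1/2]$ and $\alpha\in[0,1)$. There exist a deterministic two-action problem satisfying the hypotheses of Theorem 5(i) with $\eta=0$, and a $Q\in\mathcal Q_K^\Lambda$, such that

$$\|Q-Q^\diamond_\mu\|_\infty>\frac1{2\sqrt p}\Big(\frac{4D(\rho-p)}{p}\Big)^{\bar d}\,\frac{\sqrt{\mathcal L_\mu(Q)}}{1-\alpha}.$$

*Proof.* See Appendix E. ∎

Hence, as $p/\rho\to0$, the constant $\Gamma$ is optimal up to the factor $2e^{5\Lambda}\sqrt{2\bar d+1}$. The amplified error can also change decisions.

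**Example 8.** Let $\mathfrak S=[0,1]$, $\mathfrak A=\{0,1\}$, $s'=s$, $\nu=\operatorname{vol}$, $\mu=1_{[1/2,1]}$ and $g(s,a)=a-\alpha\mu(s)$. Then $Q^\diamond_\mu(s,a)=a$, and action $0$ is optimal everywhere. Put $Q(\cdot,0)=0$. By Proposition 2, choose $Q(\cdot,1)\in\mathcal Q_K^\Lambda$ sufficiently close to $1-2T_d(3-4s)/T_d(2)$. Then

$$\sqrt{\mathcal L_\mu(Q)}\le2/T_d(2)\le4(2+\sqrt3)^{-(2K-2)},$$

which is below $3\cdot10^{-10}$ for $K=10$. Yet $Q(s,1)<0$ on $[0,1/4]$, so the greedy step replaces a correct action by a wrong one there.

The tests in [1] found $K=500$ slightly worse than $K=50$. Example 8 shows one way in which a larger $K$ can hurt even without transition noise. No claim is made that it explains those particular runs.

## VI. Conclusions

Sums of $K$ Gaussians with learned covariances were shown to extrapolate like polynomials of degree $2K-2$. On-policy Bellman residuals therefore control the values of actions that were not taken, at a worst-case price exponential in $K$. The guarantees are numerically useful only for small mixtures and accurate models, since the approximation error $\eta$ is amplified too. Proposition 7 shows that the exponential price cannot be removed by a better analysis. The exact dependence on $\Lambda$, between $e^{\beta\Lambda}$ and $e^{5\Lambda}$ on the simplex, remains open.

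## Appendix A: Proof of Theorem 1

For a finite real sequence $\mathbf c$, let $S(\mathbf c)$ be its number of sign changes, with zeros ignored. For a function $h$ on an interval $I$, let $S_I(h)$ be the supremum of $S(h(x_1),\dots,h(x_n))$ over $x_1<\dots<x_n$ in $I$. An upper bound on $S_I$ is preserved under pointwise limits.

An *elementary move* multiplies one entry of a sequence by a positive number, or adds to it a nonnegative multiple of an adjacent entry. Such a move does not increase $S$. Indeed, inserting a nonnegative combination of two neighbors between them creates no sign change, and neither does deleting an entry.

Given $q_k(x)=a_kx+b_kx^2$ with real coefficients and $b_1>\dots>b_K$, define

$$V:=\Big\{u=\sum_{k=1}^K(\xi_k+\theta_kx)e^{q_k(x)}\ \Big|\ \xi_k,\theta_k\in\mathbb R,\ \theta_1=0\Big\}. \tag{4}$$

The first nonzero term dominates as $|x|\to\infty$, so $\dim V=2K-1=d+1$. Translation, or multiplication by $e^{bx^2}$, maps $V$ to a space of the same form. The plan is to show that each Lagrange function of $V$ is a Lagrange polynomial times a positive increasing function.

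### 1) A weighted reflection principle

Adding Gaussians one at a time, at a cost of two sign changes each, is the idea of [12]; a discrete analog appears in [16]. The case $H\equiv1$ below corresponds to the odd reflection used in [15]. Allowing a general $H$ is what yields exact constants.

**Lemma 9.** Let all $a_k>0$. Let $H$ be a polynomial of even degree $n\ge0$, with $H(0)=1$ and only negative real zeros. Then for every $u\in V$, the function $G(x):=H(x)u(x)-H(-x)u(-x)$ satisfies $S_{(0,\infty)}(G)\le d$.

*Proof.* For positive numbers $\gamma_i$, define polynomials by

$$R_{-1}=0,\qquad R_0=1,\qquad R_{i+1}=\gamma_i\,xR_i+R_{i-1}. \tag{5}$$

Then $R_i$ has degree $i$ and the parity of $i$. The Routh–Hurwitz criterion in continued-fraction form [17] states that a real polynomial of degree $n$, with value $1$ at the origin and all zeros in the open left half-plane, equals $R_n+R_{n-1}$ for suitable $\gamma_0,\dots,\gamma_{n-1}>0$. Choose these numbers for $H$, and set $\gamma_i:=\epsilon>0$ for $i\ge n$.

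Put $\pi_l:=R_{2l-1}$, so that $\pi_0=0$. Every odd polynomial has a unique expansion $F=\sum_{l=1}^Nc_l\pi_l$. Write $\Sigma(F):=S(c_1,\dots,c_N)$.

*Step 1: $S_{(0,\infty)}(F)\le\Sigma(F)$.* This is a form of Obrechkoff's extension of Descartes' rule. By (5),

$$\pi_l=x\sum_{i=0}^{l-1}\gamma_{2i}R_{2i},\qquad R_{2i}=1+x\sum_{l=1}^i\gamma_{2l-1}\pi_l .$$

Hence $F=c_0'x+x^2\sum_{l=1}^{N-1}c_l'\pi_l$, where

$$e_i:=\gamma_{2i}\sum_{l>i}c_l,\qquad c_0':=\sum_{i\ge0}e_i,\qquad c_l':=\gamma_{2l-1}\sum_{i\ge l}e_i .$$

Tail sums are formed by elementary moves, so $(c_0',\dots,c_{N-1}')$ arises from $(c_1,\dots,c_N)$ by such moves. Repeat the operation on the last $N-1$ entries, then on the last $N-2$, and so on. The final sequence lists the coefficients of $F$ in the basis $x,x^3,\dots,x^{2N-1}$. Descartes' rule proves the claim.

*Step 2: $\Sigma((1+\tau x^2)F)\le\Sigma(F)$ for all $F$, if $\tau>0$ is small.* By (5), for $l\ge1$,

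$$x^2\pi_l=A_l(\pi_{l+1}-\pi_l)+B_l(\pi_{l-1}-\pi_l),\qquad A_l:=\frac1{\gamma_{2l-1}\gamma_{2l}},\quad B_l:=\frac1{\gamma_{2l-1}\gamma_{2l-2}} .$$

For fixed $\epsilon$, these coefficients take finitely many values. Choose $\tau$ so that $\tau A_l,\tau B_l\le1/4$ for all $l$. Multiplication by $1+\tau x^2$ then acts on $(c_1,\dots,c_N,0)$ by a tridiagonal matrix with diagonal entries at least $1/2$ and off-diagonal entries in $[0,1/4]$.

All pivots of its LU factorization are at least $1/4$, by induction, since $\frac12-\frac{1/16}{1/4}=\frac14$. Both factors are therefore nonnegative bidiagonal matrices with positive diagonals. Each is a composition of elementary moves, which proves the claim.

*Step 3: discrete count.* Put $U_i:=R_{n+2i}$ and $O_i:=R_{n+2i-1}=\pi_{n/2+i}$. Let $i_k:=\lfloor a_k/\epsilon\rfloor$, $t_k:=\lfloor(b_k-b_K)/\tau\rfloor$, and

$$\phi_k:=\xi_kO_{i_k}+\theta_kxU_{i_k}=\xi_kO_{i_k}+\theta_k(O_{i_k+1}-O_{i_k})/\epsilon .$$

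Define $F_1:=\phi_1$ and $F_k:=(1+\tau x^2)^{t_{k-1}-t_k}F_{k-1}+\phi_k$. Since $\theta_1=0$, one has $\Sigma(F_1)=0$.

Adding $\phi_k$ alters at most two adjacent coefficients, which raises $\Sigma$ by at most two. To see this, consider the nearest nonzero entries on either side of the pair. If their signs are opposite, the count between them is one or three, both before and after. If their signs agree, or one of them does not exist, the local count is at most two.

By Steps 1 and 2, $F_K=\sum_k(1+\tau x^2)^{t_k}\phi_k$ has at most $2(K-1)=d$ sign changes on $(0,\infty)$.

*Step 4: limits.* Letting $\tau\to0$ gives the same bound for $\sum_ke^{(b_k-b_K)x^2}\phi_k$. By (5),

$$\begin{pmatrix}U_{i+1}\\O_{i+1}\end{pmatrix}=\begin{pmatrix}1+\epsilon^2x^2&\epsilon x\\ \epsilon x&1\end{pmatrix}\begin{pmatrix}U_i\\O_i\end{pmatrix},$$

and $U_0,O_0$ are the even and odd parts of $H$. As $\epsilon\to0$, the $i_k$th power of this matrix tends to

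$$\begin{pmatrix}\cosh a_kx&\sinh a_kx\\ \sinh a_kx&\cosh a_kx\end{pmatrix}.$$

Thus $U_{i_k}$ and $O_{i_k}$ tend to the even and odd parts of $e^{a_kx}H(x)$, and $\phi_k$ tends to the odd part of $(\xi_k+\theta_kx)e^{a_kx}H(x)$. The sum therefore converges pointwise to $\frac12e^{-b_Kx^2}G(x)$. ∎

The next lemma extends the count of [12] to the space (4).

**Lemma 10.** For arbitrary real $a_k$, every $u\in V$ satisfies $S_{\mathbb R}(u)\le d$.

*Proof.* After multiplication by $e^{bx^2}$, assume that all $b_k<0$. For sufficiently negative $c$, the translate $u(c+\cdot)$ has linear coefficients $a_k+2b_kc>0$. By Lemma 9 with $H\equiv1$, the function $u(y)-u(2c-y)$ has at most $d$ sign changes on $(c,\infty)$. It tends pointwise to $u(y)$ as $c\to-\infty$. ∎

### 2) Factoring out the zeros

**Lemma 11.** Let $b_K>0$ and all $a_k\ge0$. Suppose that $u\in V\setminus\{0\}$ vanishes at distinct points $r_1,\dots,r_d>0$, and put $w(x):=u(x)/\prod_j(1-x/r_j)$. After a possible change of sign of $u$:

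**(i)** $w$ is positive and strictly convex on $\mathbb R$;

**(ii)** $w$ is nondecreasing on $[0,\infty)$.

*Proof.* (i) Write $\hat h(x):=\int_{\mathbb R}e^{xt}h(t)\,dt$. For $b>0$, the transform of $(4\pi b)^{-1/2}e^{-(t-a)^2/(4b)}$ is $e^{ax+bx^2}$. Inserting the factor $(t-a)/(2b)$ gives $xe^{ax+bx^2}$. Hence $u=\hat h_0$, where $h_0$ belongs to a space of the form (4) with quadratic coefficients $-1/(4b_1)>\dots>-1/(4b_K)$. By Lemma 10, $S_{\mathbb R}(h_0)\le d$.

Since $\hat h_0(r_1)=0$, the function

$$\Phi(t):=\int_t^\infty e^{r_1y}h_0(y)\,dy=-\int_{-\infty}^te^{r_1y}h_0(y)\,dy$$

has Gaussian decay at both ends. Put $h_1:=e^{-r_1t}\Phi\not\equiv0$. Integration by parts gives $\hat h_1(x)=\hat h_0(x)/(x-r_1)$. Because $\Phi(\pm\infty)=0$, the mean value theorem gives $S_{\mathbb R}(\Phi')\ge S_{\mathbb R}(\Phi)+1$. Therefore $S_{\mathbb R}(h_1)\le d-1$.

After $d$ such steps, $w$ is a nonzero multiple of $\hat h_d$, where $h_d\not\equiv0$ is continuous and does not change sign. Up to a common sign, $w>0$ and $w''>0$.

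(ii) Take $c>0$, smaller than every $r_j$, such that

$$w(2c-r_j)\ne w(r_j)\quad\text{for all }j. \tag{6}$$

By strict convexity, (6) excludes only finitely many $c$. The translate $u(c+\cdot)$ has linear coefficients $q_k'(c)>0$. Apply Lemma 9 to it, with

$$H(x):=\prod_{j=1}^d\Big(1+\frac{x}{r_j-c}\Big).$$

Since $u(c+x)=\kappa H(-x)w(c+x)$ with $\kappa:=\prod_j(1-c/r_j)>0$, the function in that lemma is

$$G(x)=\kappa H(x)H(-x)\psi(x),\qquad \psi(x):=w(c+x)-w(c-x).$$

By (6), $G$ has a simple zero at each of the $d$ points $r_j-c$. These exhaust the sign changes allowed by Lemma 9, so the analytic function $\psi$ does not change sign on $(0,\infty)$.

Let $k$ index the first nonzero term of $u$. As $x\to+\infty$,

$$\frac{w(c+x)}{w(c-x)}\sim\Big|\frac{u(c+x)}{u(c-x)}\Big|\sim e^{2q_k'(c)x}\to\infty .$$

Thus $\psi\ge0$ on $(0,\infty)$, and so $w'(c)\ge0$. Letting $c\downarrow0$ gives $w'(0)\ge0$, and convexity completes the proof. ∎

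### 3) Completion of the proof

Inequality (1) is preserved under limits of the parameters, so it may be assumed that $b_1>\dots>b_K>0$. Then $f\in V$. By Lemma 11(i), no nonzero element of $V$ has $d+1$ distinct positive zeros. Since $\dim V=d+1$, there exist $u_j\in V$ with $u_j(r_i)=\delta_{ij}$, and $f=\sum_jf(r_j)u_j$.

By Lemma 11, $u_j=\ell_jw_j$, where $w_j$ is positive and nondecreasing on $[0,\infty)$ and $w_j(r_j)=1$. Hence $|u_j(0)|\le|\ell_j(0)|$, which proves Theorem 1(i).

For Theorem 1(ii), take $P=0$ if $f(0)=0$. Otherwise, consider the closed convex sets

$$\mathcal C_r:=\{P\in\mathcal P_d\mid P(0)=f(0),\ |P(r)|\le|f(r)|\},\qquad r>0,$$

which lie in an affine space of dimension $d$. Given distinct $r_0,\dots,r_d>0$, inequality (1) shows that $\vartheta:=f(0)/\sum_j|\ell_j(0)||f(r_j)|$ lies in $[-1,1]$. The polynomial

$$\vartheta\sum_j\operatorname{sgn}(\ell_j(0))\,|f(r_j)|\,\ell_j$$

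then belongs to $\bigcap_j\mathcal C_{r_j}$. By Helly's theorem, every finite subfamily has a common point. The intersection of $d+1$ of the sets, with distinct nodes, is compact, so the whole family has a common point. ∎

## Appendix B: Proof of Proposition 2

Map $(\boldsymbol\xi,a_0,\dots,a_{K-1})\in\mathbb R^{2K}$ to the Taylor polynomial of order $2K-1$, at the origin, of $\sum_{k=0}^{K-1}\xi_ke^{a_kx+kx^2}$. Consider the point where all $a_k=0$ and $\xi_k=\xi_k^*:=(-1)^{K-1-k}\binom{K-1}{k}$. There the sum is $(e^{x^2}-1)^{K-1}$, whose Taylor polynomial is $x^d$.

The partial derivatives at this point are the truncations of $e^{kx^2}$ and $\xi_k^*xe^{kx^2}$. Their even and odd coefficients form two rescaled Vandermonde matrices, so the Jacobian is invertible.

Let $P$ be monic of degree $d$. Since $\epsilon^dP(x/\epsilon)\to x^d$ as $\epsilon\downarrow0$, the inverse function theorem provides sums $f_\epsilon$, with bounded parameters, such that

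$$f_\epsilon(x)=\epsilon^dP(x/\epsilon)+O(x^{d+2})$$

uniformly for $|x|\le1$. Hence $\epsilon^{-d}f_\epsilon(\epsilon x)=P(x)+O(\epsilon^2)$ locally uniformly, and its exponents are $\epsilon a_kx+\epsilon^2kx^2$. Multiplying by $e^{\epsilon x\max_k|a_k|}$ places this function in $\mathcal E_K$. Multiples of monic polynomials of degree $d$ are dense in $\mathcal P_d$, which proves the first claim.

For the second, substitute $x=\mathbf v^\intercal\mathbf s$ and multiply by $e^{-\epsilon\|\mathbf s\|^2}$. For small $\epsilon$, each exponent has a negative definite quadratic part and oscillation $O(\epsilon)$ on $\mathfrak S$. ∎

## Appendix C: Proof of Theorem 3

The reduction to rays follows [9]. By continuity, it suffices to bound $|f(\mathbf s)|$ at an interior point $\mathbf s$. A uniform point of $\mathfrak S$ can be written as $\mathbf s+r(\mathbf y-\mathbf s)$, where $\mathbf y\in\partial\mathfrak S$ and $r\in[0,1]$ are independent and $r$ has density $Dr^{D-1}$.

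Fix $\mathbf y$ and put $f_{\mathbf y}(r):=f(\mathbf s+r(\mathbf y-\mathbf s))$. Up to an additive constant, each of its exponents is a concave quadratic $q(r)=ar+br^2$ with oscillation at most $\Lambda$ on $[0,1]$. Therefore

$$a\ge q(1)-q(0)\ge-\Lambda,\qquad -b/4=q(\tfrac12)-\tfrac12\big(q(0)+q(1)\big)\le\Lambda .$$

It follows that $e^{\Lambda r+4\Lambda r^2}f_{\mathbf y}\in\mathcal E_K$. Theorem 1 gives $P_{\mathbf y}\in\mathcal P_d$ with

$$P_{\mathbf y}(0)=f(\mathbf s),\qquad |P_{\mathbf y}|\le e^{5\Lambda}|f_{\mathbf y}|\ \text{ on }[0,1]. \tag{7}$$

(i) For some $\mathbf y$, the set $E_{\mathbf y}:=\{r\in[0,1]\mid\mathbf s+r(\mathbf y-\mathbf s)\in E\}$ satisfies $\int_{E_{\mathbf y}}Dr^{D-1}dr\ge\lambda$. The density is nondecreasing, so its length is $|E_{\mathbf y}|\ge1-\beta$.

The Remez inequality [8, Sec. 5.1] states that $\sup_{[0,1]}|P|\le T_d(2/|A|-1)\sup_A|P|$ for $P\in\mathcal P_d$ and $A\subset[0,1]$ of positive length. Together with (7), it gives the first inequality in (2). The second follows from $1-\beta\ge\lambda/D$ and $T_d(x)\le(2x)^d$ for $x\ge1$.

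(ii) The orthonormal polynomials for $Dr^{D-1}dr$ are the scaled Jacobi polynomials $\sqrt{(2n+D)/D}\,P_n^{(D-1,0)}(1-2r)$, and $P_n^{(D-1,0)}(1)=\binom{n+D-1}{n}$ [18]. Hence the best constant in $P(0)^2\le C\int_0^1P^2Dr^{D-1}dr$ on $\mathcal P_d$ is

$$\sum_{n=0}^d\frac{2n+D}{D}\binom{n+D-1}{n}^2=\sum_{n=0}^d\Big[\binom{n+D}{D}^2-\binom{n+D-1}{D}^2\Big]=\binom{d+D}{D}^2 .$$

By (7), $f(\mathbf s)^2\le e^{10\Lambda}\binom{d+D}{D}^2\int_0^1f_{\mathbf y}^2Dr^{D-1}dr$. Averaging over $\mathbf y$ proves the claim.

(iii) On the standard simplex, $r(\mathbf s):=\sum_is_i$ has density $Dr^{D-1}$. The set $E:=\{r\ge\beta\}$ has volume $\lambda$, and

$$P^*(\mathbf s):=T_d\Big(\frac{1+\beta-2r(\mathbf s)}{1-\beta}\Big) \tag{8}$$

satisfies $\sup_E|P^*|=1$ and $P^*(\mathbf 0)=T_d\big(\frac{1+\beta}{1-\beta}\big)$.

For $0\le\Lambda'<\Lambda$, approximate $P^*$ in $\mathcal Q_K^{\Lambda-\Lambda'}$ by Proposition 2, and multiply by $e^{-\Lambda'r(\mathbf s)}$. The product lies in $\mathcal Q_K^\Lambda$, and the ratio $|f(\mathbf 0)|/\sup_E|f|$ gains a factor of at least $e^{\beta\Lambda'}$. Let $\Lambda'\uparrow\Lambda$. For the claim on (ii), approximate $P(r(\mathbf s))$, where $P$ attains the constant computed above. ∎

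## Appendix D: Proofs of Theorems 5 and 6

Fix an action $\mathbf a$ and a nonzero $f\in\mathcal Q_{K+K_0}^\Lambda$. Put $\tau_0:=e^{-5\Lambda}(p/(4D\rho))^{\bar d}\|f\|_\infty$. Applying (2) to $E=\{|f|\le\tau\}$ and using Assumptions 4(i) and 4(ii) gives

$$\nu\{\mu=\mathbf a,\ |f|>\tau\}\ge p\big(1-(\tau/\tau_0)^{1/\bar d}\big),\qquad \tau>0. \tag{9}$$

Below, $e:=Q-Q^\diamond_\mu$ and $\bar e(\mathbf s):=e(\mathbf s,\mu(\mathbf s))$. The function $f_{\mathbf a}:=(Q-Q^\circ)(\cdot,\mathbf a)$ belongs to $\mathcal Q_{K+K_0}^\Lambda$ and differs from $e(\cdot,\mathbf a)$ by at most $\eta$.

### 1) Proof of Theorem 5

(i) Integrating (9) against $2\tau\,d\tau$ over $[0,\tau_0]$ yields $\int_{\{\mu=\mathbf a\}}f^2d\nu\ge p\tau_0^2/(2\bar d+1)$. Equivalently,

$$\|f\|_\infty\le\Gamma\,\|f\,1_{\{\mu=\mathbf a\}}\|_{L_2(\nu)} .$$

For $f=f_{\mathbf a}$, this gives $\|e\|_\infty\le\eta+\Gamma(\eta+\|\bar e\|_{L_2(\nu)})$.

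The conditional mean of the residual given $\mathbf s$ is $\alpha\mathbb E\{\bar e(\mathbf s')\mid\mathbf s\}-\bar e(\mathbf s)$. Jensen's inequality and stationarity then give $\sqrt{\mathcal L_\mu(Q)}\ge(1-\alpha)\|\bar e\|_{L_2(\nu)}$, and (3) follows.

(ii) This step is the standard argument of [3]. For large $n$,

$$\mathcal T_{\mu_{n+1}}Q^\diamond_{\mu_n}\le\mathcal TQ_n+\alpha\Delta\le\mathcal TQ^\diamond_{\mu_n}+2\alpha\Delta\le Q^\diamond_{\mu_n}+2\alpha\Delta .$$

Iterating $\mathcal T_{\mu_{n+1}}$ gives $Q^\diamond_{\mu_{n+1}}\le Q^\diamond_{\mu_n}+2\alpha\Delta/(1-\alpha)$. One more application gives $Q^\diamond_{\mu_{n+1}}\le\mathcal TQ^\diamond_{\mu_n}+2\alpha\Delta/(1-\alpha)$. Since $Q^\diamond\le Q^\diamond_{\mu_{n+1}}$,

$$\|Q^\diamond_{\mu_{n+1}}-Q^\diamond\|_\infty\le\alpha\|Q^\diamond_{\mu_n}-Q^\diamond\|_\infty+\frac{2\alpha\Delta}{1-\alpha}.$$

Taking the limit superior proves the claim. ∎

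### 2) Proof of Theorem 6

Two facts from [19] are used.

- If membership in the sets of a $W$-parameter family is decided by $t$ arithmetic operations, exponentials and comparisons, then its VC dimension is $O(t^2W^2)$. This is the Karpinski–Macintyre bound [19, Ch. 8].
- For a family of VC dimension $v$, with probability at least $1-\varepsilon$, all frequencies in $M$ independent draws are within $O\big(\sqrt{(v+\log(1/\varepsilon))/M}\big)$ of the true probabilities [19, Ch. 4].

For the sets $\{|f|>\tau\}$, parametrized by weights, means, inverse covariances and $\tau$, both $W$ and $t$ are $O((K+K_0)D^2)$. Intersecting with the fixed set $\{\mu=\mathbf a\}$ does not increase the VC dimension. By a union bound over actions, all these frequencies are within $p/4$ of their probabilities, with probability at least $1-\varepsilon$.

On this event, (9) with $\tau=2^{-\bar d}\tau_0$ shows that at least $pM/4$ initial states $\mathbf s_{i0}$ satisfy $\mu=\mathbf a$ and $|f|>\tau$. Hence, for every $f\in\mathcal Q_{K+K_0}^\Lambda$,

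$$\|f\|_\infty\le\hat\Gamma\,\|f\,1_{\{\mu=\mathbf a\}}\|_M,$$

where $\|\cdot\|_M$ is the root mean square over the initial states. Consequently, $\|e\|_\infty\le\eta+\hat\Gamma(\eta+\|\bar e\|_M)$.

By determinism, the residual at step $t$ of episode $i$ is $\delta_{it}=\alpha\bar e(\mathbf s_{i,t+1})-\bar e(\mathbf s_{it})$. Telescoping gives

$$\bar e(\mathbf s_{i0})=\alpha^L\bar e(\mathbf s_{iL})-\sum_{t=0}^{L-1}\alpha^t\delta_{it}.$$

By the Cauchy–Schwarz inequality, $\|\bar e\|_M\le\alpha^L\|e\|_\infty+\sqrt{L\hat{\mathcal L}_\mu(Q)/(1-\alpha^2)}$. Since $\hat\Gamma\alpha^L\le1/2$, the term in $\|e\|_\infty$ can be absorbed into the left side. ∎

## Appendix E: Proof of Proposition 7

Let $\mathfrak S$ be the standard simplex, $\lambda:=p/\rho$, and $\beta,E$ as in Appendix C(iii). Take $\mathfrak A=\{0,1\}$, $\mu:=1_E$ and $\mathbf s'=\mathbf s$. Give $\nu$ the density $\rho$ on $E$ and $(1-p)/(1-\lambda)\le1$ elsewhere. Then $\nu$ is stationary, and Assumptions 4(i) and 4(ii) hold.

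By Proposition 2, let $f\in\mathcal Q_{K+K_0}^\Lambda$ approximate (8), with $\bar d$ in place of $d$. Split $f=f_1-f_0$, with $f_1\in\mathcal Q_K^\Lambda$ and $f_0\in\mathcal Q_{K_0}^\Lambda$, and define

$$Q(\mathbf s,a):=af_1(\mathbf s),\qquad Q^\circ(\mathbf s,a):=af_0(\mathbf s),\qquad g(\mathbf s,a):=Q^\circ(\mathbf s,a)-\alpha Q^\circ(\mathbf s,\mu(\mathbf s)).$$

Then $Q^\diamond_\mu=Q^\circ$, and the on-policy residual of $Q$ is $-(1-\alpha)f1_E$. Therefore

$$\frac{\sqrt{\mathcal L_\mu(Q)}}{1-\alpha}\le\sqrt p\,\sup_E|f|,\qquad \|Q-Q^\diamond_\mu\|_\infty\ge|f(\mathbf 0)|.$$

The ratio $|f(\mathbf 0)|/\sup_E|f|$ can be made arbitrarily close to

$$T_{\bar d}\Big(\frac{1+\beta}{1-\beta}\Big)>\frac12\Big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\Big)^{\bar d}=\frac12\coth^{\bar d}\Big(\frac1{4D}\log\frac1{1-\lambda}\Big)\ge\frac12\Big(\frac{4D(1-\lambda)}{\lambda}\Big)^{\bar d},$$

where $\coth y\ge1/y$ and $\log\frac1{1-\lambda}\le\frac\lambda{1-\lambda}$ were used. Substituting $\lambda=p/\rho$ completes the proof. ∎
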